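\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs,hyperref}
\usepackage[top=30mm,bottom=25mm,left=20mm,right=20mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\av{\mathsf A}
\newcommand\Ws{W^\star}
\newcommand\one{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opn}[1]{\lVert #1\rVert_{\rm op}}
\setlist[enumerate]{label=(\textbf{\alph*}),font=\normalfont,leftmargin=0.8cm}

\title{\bf The Statistical Price of Quasar-Convexity in Robust Feature Alignment}
\author{Claude}
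\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasar-convexity has been proposed as the structure that makes nonconvex robust feature alignment tractable, but it has been verified there only for uncorrupted data. We determine, up to constant factors, when it survives corruption. Suppose that a fraction $\alpha$ of $N$ student--teacher pairs is correct and that an adversary reassigns the other teacher features. Let $d$ be the student dimension and $m$ the effective dimension of the teacher. We prove that the stabilized capped loss gives a globally strongly quasar-convex objective, minimized at the true map, once $\alpha^2\gtrsim d/N+(\log N)/m$. Below this order, no nondecreasing loss of the residual norm does so, even for Gaussian features. We then show that benign landscapes exist far below this threshold. If the cap is tapered, the true map is the only critical point once $\alpha\gtrsim d/N+\sqrt{(\log N)/m}$, and the subgradient method converges to it linearly. For high-dimensional teachers, quasar-convexity therefore costs $\Theta(\sqrt{Nd})$ correct pairs, while a benign landscape costs only $\Theta(d)$. The positive results hold for nonlinear Lipschitz feature maps.
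\end{abstract}

\section{Introduction}\label{sec:intro}
Feature-based distillation fits a linear map from student features $x_i$ to teacher features $y_i$. In large paired data sets many pairs are wrong: $y_i$ is a genuine teacher feature, but it belongs to another sample. The usual remedy is to minimize
\begin{equation}\label{eq:obj}
h(W)=\frac1N\sum_{i=1}^N\varphi(\norm{Wx_i-y_i})
\end{equation}
with a robust, and typically nonconvex, loss $\varphi$. Kabgani, Lara and Ahookhosh \cite{KLA} proposed the stabilized capped loss $\varphi(s)=\min\{s,\tau\}+\mu s^2$ and explained its tractability through the following property.

\begin{definition}[\textbf{(Strong) quasar-convexity} \cite{ABKLY,HSS}]
Let $\kappa\in(0,1]$ and $\gamma\ge0$. A function $h$ is $(\kappa,\gamma)$-strongly quasar-convex with respect to a minimizer $\Ws$ if, for all $W$ and $\lambda\in[0,1]$,
\[
h(\lambda\Ws+(1-\lambda)W)\le\kappa\lambda h(\Ws)+(1-\kappa\lambda)h(W)-\lambda\left(1-\tfrac{\lambda}{2-\kappa}\right)\tfrac{\kappa\gamma}2\norm{W-\Ws}^2 .
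\]
It is quasar-convex with respect to $\Ws$ if this holds with $\gamma=0$ for some $\kappa$.
\end{definition}

The verification in \cite{KLA} assumes that $y_i=\Ws x_i$ for every $i$, so that all summands share a minimizer. The experiments in the same paper replace up to half of the teacher features, and a single replaced feature breaks that argument. This leaves the central question open:

\medskip
``{\it How much corruption can a quasar-convex objective tolerate, and is any robustness lost by insisting on quasar-convexity?}''
\medskip

We answer both parts for replacement corruption. Let $k=\alpha N$ pairs be correct, and let the wrong partners be chosen by an adversary who sees all the data. When the teacher has effective dimension $m\gtrsim\alpha^{-2}\log N$, the objectives \eqref{eq:obj} with unique minimizer $\Ws$ form a strict hierarchy.

\begin{center}
\begin{tabular}{lll}
\toprule
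Requirement & Correct pairs needed & Reference\\
\midrule
convex loss & at least $\big(\sqrt2-1-O(\sqrt{(\log N)/m})\big)N$ & Theorem~\ref{thm:lower}(a); cf.\ \cite{BKY}\\
(strongly) quasar-convex objective & $\Theta(\sqrt{Nd})$ & Theorems~\ref{thm:capped} and \ref{thm:lower}(b)\\
no other critical point & $\Theta(d)$ & Theorem~\ref{thm:benign}, Remark~\ref{rem:info}\\
\bottomrule
\end{tabular}
\end{center}

Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item {\bf (The quasar-convexity threshold)} If $\alpha^2\gtrsim d/N+(\log N)/m$, the capped objective is strongly quasar-convex on the whole space, simultaneously for all reassignments. The corrupted fraction may tend to one. Both terms are necessary for every nondecreasing loss, so the capped loss is optimal up to constants (Section~\ref{sec:threshold}).
\item {\bf (A benign landscape from $O(d)$ correct pairs)} With a tapered cap, $\Ws$ is the only Clarke critical point once $k\gtrsim d$ and $m\gtrsim\alpha^{-2}\log N$. This order of $k$ would be needed even if the correct pairs were labeled. On a half-space, negative subgradients point toward $\Ws$. Outside it, they point toward an intermediate target determined by the correct pairs (Section~\ref{sec:benign}).
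\item {\bf (Algorithms on corrupted data)} For the tapered loss, the subgradient method reaches accuracy $\epsilon$ in $O(\alpha^{-1}\log(2/(\alpha\epsilon)))$ passes over the data and is stable under model misfit. The inexact high-order proximal-point method (HiPPA) of \cite{KLA} converges from every initial point, without the error-bound and recursion assumptions made there (Section~\ref{sec:alg}).
\end{itemize}

\subsection{Related work}
{\bf Quasar-convexity and benign landscapes.} Quasar-convexity was used in \cite{HMR} for linear dynamical systems. Its smooth complexity theory is developed in \cite{HSS} and its nonsmooth theory in \cite{ABKLY,KLA}. Mei, Bai and Montanari \cite{MBM} prove uniqueness of critical points for nonconvex robust regression under symmetric additive noise. Replacement errors are correlated with the covariates and pull the fit toward zero, so they fall outside that setting. We know of no earlier separation between the sample sizes needed for quasar-convexity and for a benign landscape that holds over all losses in \eqref{eq:obj}.

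{\bf Regression with mismatched pairs.} The closest work is by Orozco Bohorquez, Khoo and Ying \cite{BKY}, who treat rotations, spherical data and independent uniform outliers. They show that the convex unsquared loss fails above a corruption level tending to $2-\sqrt2$, and Theorem~\ref{thm:lower}(a) adapts their argument. They also show that a gradient flow on the rotation group tolerates any corruption level when $N\gtrsim d^3(d+\log N)/\alpha^2$. We allow general linear maps, nonlinear features and adversarial partners, and need $N\gtrsim d/\alpha$. In exchange, we require a teacher of large effective dimension. For general linear maps, Slawski, Ben-David and Li \cite{SBL} analyze a convex estimator when a sufficiently small fraction of pairs is wrong. Other approaches include lattice reduction for noiseless data \cite{Hsu}, Gram-matrix comparison for registration \cite{WKW}, and filtering for contrastive learning \cite{POD}. They do not describe the landscape of \eqref{eq:obj}.

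{\bf Scalar regression with few inliers.} For scalar responses with oblivious additive outliers, statistical-query bounds indicate that $O(d)$ inliers do not suffice for efficient recovery \cite{CS,DGKLP}. In the planted model of Compton and Schramm \cite{CS}, convex M-estimators fail below $\sqrt{Nd}$ inliers, while a multiscale method built from capped losses succeeds with about $d^{3/4}N^{1/4}$. Our $O(d)$ bound relies on vector-valued responses.

\section{Preliminaries and notation}\label{sec:prelim}
For matrices, $\ip\cdot\cdot$ and $\norm\cdot$ are the Frobenius inner product and norm, and $\opn\cdot$ is the operator norm. The Clarke subdifferential is $\partial^C$. Positive constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on the number $\Lambda$ in Assumption~\ref{ass:model}. For $S\subseteq[N]$ and $v\in[0,1]^N$ we write
\[
\av_S[f]=\frac1N\sum_{i\in S}f_i,\qquad \av=\av_{[N]},\qquad |v|=\av[v^2]^{1/2},\qquad s(v)=\frac{\#\{i:v_i>0\}}N .
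\]

\begin{fact}[\textbf{First-order characterization} {\cite[Theorem~31]{ABKLY}}]\label{fact:char}
A locally Lipschitz function $h$ is $(\kappa,\gamma)$-strongly quasar-convex with respect to a minimizer $\Ws$ if and only if
$\ip{\xi}{W-\Ws}\ge\kappa\big(h(W)-h(\Ws)+\tfrac\gamma2\norm{W-\Ws}^2\big)$ for all $W$ and all $\xi\in\partial^Ch(W)$.
\end{fact}

\begin{fact}[\textbf{Concentration} \cite{Led,Ver}]\label{fact:conc}
\leavevmode
\begin{enumerate}
\item An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$. It deviates from its mean, or from a median, by more than $\ell\lambda$ with probability at most $2e^{-\lambda^2/2}$. For the uniform law on the unit sphere of $\R^m$, the tail bound is $2e^{-cm\lambda^2}$.
\item For $n\ge d$ independent isotropic $O(1)$-subgaussian vectors $x_i\in\R^d$, with probability at least $1-2e^{-d}$ we have $\opn{n^{-1}\sum_ix_ix_i^\top-I}\lesssim\sqrt{d/n}$.
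\item For a standard Gaussian $x$, $|x^\top Mx-\operatorname{tr}M|\lesssim\lambda\norm M+\lambda^2\opn M$ with probability at least $1-2e^{-\lambda^2}$.
\item If $\vartheta$ is uniform on the unit sphere of $\R^m$ and $a_1,\dots,a_n$ have pairwise distances at least $1$, then $\E\max_j\ip\vartheta{a_j}\gtrsim\sqrt{(\log n)/m}$.
\end{enumerate}
\end{fact}

\subsection{Replacement corruption and two losses}
\begin{assumption}[\textbf{Student and teacher}]\label{ass:model}
Let $N\ge2$ and let $\zeta_1,\dots,\zeta_{3N}$ be independent standard Gaussian vectors of any dimension. Put $x_j=F(\zeta_j)\in\R^d$ and $t_j=T(\zeta_j)\in\R^{d_t}$, where $F$ is $\Lambda$-Lipschitz and $T$ is $m^{-1/2}$-Lipschitz. Assume $\E x_j=0$, $\E t_j=0$ and $\E x_jx_j^\top=I$. The target $\Ws=\E t_jx_j^\top$ is normalized by $\norm\Ws=1$. The misfit is $\sigma^2=\E\norm{t_j-\Ws x_j}^2$.
\end{assumption}

By Fact~\ref{fact:conc}(a), $\Ws{\Ws}^\top\preceq\E t_jt_j^\top\preceq I/m$. Hence $\opn\Ws\le m^{-1/2}$ and $m\le d$. The \emph{Gaussian linear model} is the case $F(\zeta)=\zeta$, $T(\zeta)=\Ws\zeta$. There $\sigma=0$, and we take $m=\opn\Ws^{-2}$, the stable rank of $\Ws$.

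\begin{definition}[\textbf{Admissible replacement}]
Fix $G\subseteq[N]$ with $|G|=k=\alpha N\ge1$, let $B=[N]\setminus G$, and fix $L\ge1$. A map $\pi:[N]\to[3N]$ is admissible if its set of fixed points is $G$ and it takes each value at most $L$ times on $B$. The learner observes $(x_i,y_i)_{i\le N}$ with $y_i=t_{\pi(i)}$.
\end{definition}

The set $G$ is unknown to the learner and does not depend on the features. The map $\pi$ may depend on everything, and it may take wrong partners from the batch or from unseen samples. The statements in the introduction refer to $L=1$, which covers permutations of the batch.

We use two losses:
\[
\varphi_{\rm cap}(s)=\min\{s,\tau\}+\mu s^2,\qquad
\varphi_{\rm tap}(s)=\int_0^s(1-u/\tau)_+\,du+\mu s^2 .
\]
The first is from \cite{KLA}. The second replaces the cap by Zhang's minimax concave penalty \cite{Zhang}. The corresponding objectives are $h_{\rm cap}$ and $h_{\rm tap}$. Throughout,
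\[
\mu\in[\alpha/32,\alpha/16],\qquad\theta=1/(2\mu),\qquad K=\theta\alpha\in[8,16].
\]
The cap will be set from a scale $\tau_0$. This is either $\sqrt{1+\sigma^2}$ or any number between $\min_i\norm{y_i}$ and $\max_i\norm{y_i}$, such as a quantile of the residual norms at $W=0$.

Define
\[
\Sigma=\av[xx^\top],\quad\Sigma_G=\alpha^{-1}\av_G[xx^\top],\quad Y=\av[yx^\top],\quad Z=\alpha^{-1}\av_G[yx^\top],\quad u_j=\Ws x_j,\quad z_j=Zx_j,
\]
and the empirical misfit $\hat\sigma=\alpha^{-1}\av_G[\norm{y-u}]$, which has mean at most $\sigma$. For a matrix $W$ we always write
\[
\Delta=W-\Ws,\quad\delta=\norm\Delta,\quad w=\norm W,\quad\omega=\ip W\Ws,\quad f_i=Wx_i,\quad r_i=f_i-y_i,\quad e_i=f_i-u_i .
\]
In particular, $\delta^2=1-2\omega+w^2$. By Clarke's sum and chain rules, for either loss every $g\in\theta\,\partial^Ch(W)$ has the form
\begin{equation}\label{eq:g}
g=W\Sigma-Y+\theta\av[v\,nx^\top],\qquad\norm{n_i}\le1,\quad\ip{n_i}{r_i}=\norm{r_i},\quad(1-\norm{r_i}/\tau)_+\le v_i\le\one\{\norm{r_i}\le\tau\}.
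\end{equation}
For the tapered loss, $v_i=(1-\norm{r_i}/\tau)_+$. For the capped loss, $v_i=1$ whenever $\norm{r_i}<\tau$. We set $V=\alpha^{-1}\av_G[v]$.

\subsection{Estimates that are uniform over the adversary}
Let $\nu=\sqrt{Ld/N}$ and $\varepsilon=\sqrt{L(\log N)/m}$. The positive results assume, for a sufficiently small constant $\eta$, that
\begin{equation}\label{eq:H}
\nu\le\eta\sqrt\alpha,\qquad\varepsilon\le\eta\alpha,\qquad\sigma\le\eta .
\end{equation}
Then $\log N\le\eta^2m\le\eta^2d\le\eta^4k$, and $N$ is large. Hidden constants do not depend on $\eta$. Put $D(v)=\nu|v|+\varepsilon\sqrt{s(v)(\nu^2+|v|)}$. Since $|v|\le\sqrt{s(v)}\le1$ and $\sqrt{\alpha(\alpha+|v|)}\le\alpha+|v|$,
\begin{equation}\label{eq:D}
D(v)\lesssim(\nu+\varepsilon)\sqrt{s(v)},\qquad D(v)\lesssim\eta\sqrt\alpha\,(\alpha+|v|).
\end{equation}

The weights in \eqref{eq:g} depend on both $W$ and $\pi$, so we control all weights at once.

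\begin{lemma}[\textbf{Weighted cross moments}]\label{lem:cross}
Assume \eqref{eq:H}. Let $A$ be an $O(m^{-1/2})$-Lipschitz vector-valued map such that $A_j=A(\zeta_j)$ satisfies $\E A_j=0$ and $\E\norm{A_j}^2\lesssim1$. With probability at least $1-N^{-4}$, for every $\pi:[N]\to[3N]$ taking each value at most $2L$ times and every $v\in[0,1]^N$,
\[
\norm{\av[vU]}\lesssim D(v),\qquad\text{where }U_i=A_{\pi(i)}x_i^\top-\one\{\pi(i)=i\}\,\E A_1x_1^\top .
\]
\end{lemma}
\begin{proof}
For nonempty $S\subseteq[3N]$, let $X_S$ and $A_S$ have columns $x_j$ and $A_j$, $j\in S$. For a unit vector $a$, both $\norm{X_Sa}$ and $\sqrt m\norm{A_Sa}$ are $O(1)$-Lipschitz functions of $\zeta=(\zeta_j)_j$ with mean $O(\sqrt d)$. A $\frac12$-net of the sphere gives, with probability at least $1-e^{-\lambda^2}$,
\begin{equation}\label{eq:sub}
\opn{X_S}+\sqrt m\opn{A_S}\lesssim\sqrt d+\sqrt{|S|}+\lambda .
\end{equation}
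Take $\lambda^2=|S|\log(3eN/|S|)+7\log N$ and a union bound. On an event $\mathcal K$ of probability at least $1-N^{-5}$,
\begin{equation}\label{eq:K}
\opn{X_S}^2+m\opn{A_S}^2\lesssim d+\sqrt{N(|S|-1)}\qquad\text{for all nonempty }S.
\end{equation}

Fix $\pi$ and $v\ne0$, and let $\Xi(\zeta)=\norm{\av[vU]}$. By Cauchy--Schwarz and Fact~\ref{fact:conc}(a), $\E\norm{U_i}^2\lesssim d$. For $i\ne j$ we have $\E\ip{U_i}{U_j}=0$ unless $\pi$ swaps $i$ and $j$. Indeed, two fixed points give independent centered matrices. If $\pi(i)\ne i$ and there is no swap, then one of the centered factors $x_i$, $A_{\pi(i)}$ is independent of all the other factors. Consequently $\E\Xi\lesssim\nu|v|$.

Let $M=\operatorname{diag}(v)$, and let $X$ and $A_\pi$ have columns $x_i$ and $A_{\pi(i)}$, $i\le N$. The vector $(v_i^2)_i$ is a convex combination of indicators of sets of size at most $\lceil N|v|^2\rceil$. Thus \eqref{eq:K} gives, on $\mathcal K$,
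\[
\opn{XM}^2\lesssim N(\nu^2+|v|),\qquad\opn{A_\pi M}^2\lesssim(L/m)\,N(\nu^2+|v|).
\]
For $\zeta,\zeta'\in\mathcal K$ we obtain
\[
|\Xi(\zeta)-\Xi(\zeta')|\le\frac{\opn{A_\pi M}\norm{X-X'}+\norm{A_\pi-A'_\pi}\opn{X'M}}N\le\ell\norm{\zeta-\zeta'},\qquad\ell=C\sqrt{\frac{L(\nu^2+|v|)}{mN}} .
\]
Extend $\Xi|_{\mathcal K}$ to an $\ell$-Lipschitz function on the whole space. By Markov's inequality, the extension has a median at most $4\E\Xi$. Hence $\mathbb P(\mathcal K\cap\{\Xi>4\E\Xi+\ell\lambda\})\le2e^{-\lambda^2/2}$.

Now let the entries of $v$ be multiples of $N^{-2}$. If $v$ has $n=Ns(v)$ nonzero entries, there are at most $(3N^4)^n$ choices of $v$ and of $\pi$ on its support. Taking $\lambda^2=Cn\log N$ proves the claim for all such pairs. For general $v$, round down. This does not increase $D(v)$. On $\mathcal K$ we have $\norm{U_i}\lesssim N$, so the rounding error is $O(s(v)/N)$. This is $O(D(v))$ because $\varepsilon\nu\ge N^{-1/2}$.
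\end{proof}

The next lemma says that no linear map explains a noticeable part of the wrong pairs. Its three-colouring device is familiar from shuffled regression \cite{PWC}.

\begin{lemma}[\textbf{Wrong pairs cannot be fitted}]\label{lem:fit}
Assume \eqref{eq:H}. With probability at least $1-N^{-4}$, for all admissible $\pi$ and all $W$,
\begin{equation}\label{eq:fit}
\av_B\big[(\norm y^2-\norm r^2)_+\big]\lesssim\nu^2+\varepsilon^2 .
\end{equation}
\end{lemma}
\begin{proof}
Fix a nonempty $S\subseteq B$ and $\pi|_S$ with $\pi(S)\cap S=\emptyset$. Let $Y_S$ have columns $y_i$, $i\in S$, and let $\Pi$ project onto the row space of $X_S$. For every $W$, $\norm{Y_S}^2-\norm{WX_S-Y_S}^2\le\norm{Y_S\Pi}^2$.

Condition on $(\zeta_i)_{i\in S}$, which fixes $\Pi$ and is independent of $Y_S$. Since $\E Y_S^\top Y_S\preceq2LI$, we have $\E\norm{Y_S\Pi}^2\le2Ld$. Moreover, $\norm{Y_S\Pi}$ is $\sqrt{L/m}$-Lipschitz in the remaining variables. There are at most $(3N^2)^{|S|}$ choices of $(S,\pi|_S)$ of each size. A union bound gives $\norm{Y_S\Pi}^2\lesssim Ld+|S|\varepsilon^2$ for all of them.

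Given $W$ and $\pi$, consider the indices $i\in B$ with $\norm{y_i}>\norm{r_i}$. The graph on these indices with edges $\{i,\pi(i)\}$ has no loops and at most one cycle per component, so it is three-colourable. Apply the preceding bound to each colour class.
\end{proof}

\begin{proposition}[\textbf{The regular event}]\label{prop:event}
Assume \eqref{eq:H}. With probability at least $1-N^{-2}$, inequality \eqref{eq:fit} and the following statements hold for all admissible $\pi$.
\begin{enumerate}
\item $\opn{\Sigma-I}\lesssim\nu$ and $\opn{\Sigma_G-I}\lesssim\eta$. For a constant $c_*>0$, $\alpha^{-1}\av_G[\norm{\Delta x}]\ge c_*\norm\Delta$ for all $\Delta$.
\item For all $v\in[0,1]^N$, the matrices
\[
\av[v(yx^\top-\one_G\Ws)],\qquad\av[v(ux^\top-\Ws)],\qquad\av_B[v(zx^\top-Z)]
\]
have norm $O(D(v))$. In particular, $\norm{Y-\alpha\Ws}\lesssim\nu+\varepsilon$ and $\norm{Z-\Ws}\lesssim(\nu+\varepsilon)/\sqrt\alpha$.
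\item For $i\le N$, $\norm{y_i}=\sqrt{1+\sigma^2}+O(\varepsilon)$, $\norm{u_i}=1+O(\varepsilon)$, and $\norm{t_i-u_i}+\norm{z_i-u_i}\lesssim\eta$.
\item For $i\in B$, $|\ip{y_i}{u_i}|+|\ip{y_i}{z_i}|\lesssim\varepsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The covariance bounds are Fact~\ref{fact:conc}(b). For a unit vector $a$, the bounded fourth moment gives $\E|\ip a{x_i}|\gtrsim1$. The average $\alpha^{-1}\av_G[|\ip ax|]$ is $\Lambda k^{-1/2}$-Lipschitz in $\zeta$, and it is $2$-Lipschitz in $a$ when $\opn{\Sigma_G}\le4$. Since $d\le\eta^2k$, a net shows that it is at least $c_*\norm a$ for all $a$. Substitute $a=\Delta^\top\xi$, average over a standard Gaussian $\xi$, and use $\E\norm{\Delta^\top\xi}\ge\sqrt{2/\pi}\norm\Delta$.

(b) The first two bounds are Lemma~\ref{lem:cross} with $A=T$, and with $A=\Ws F$ and $\pi$ the identity. The choices $v\equiv1$ and $v=\one_G$ give the bounds on $Y$ and $Z$. By \eqref{eq:sub} with $S=G$, $\opn Z\lesssim m^{-1/2}$. As $Z$ is independent of $(\zeta_i)_{i\in B}$, we may condition on it and apply the lemma to $A=ZF$ with weights supported in $B$.

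(c) All claims except the one on $z_i$ follow from Fact~\ref{fact:conc}(a). The matrix $Z_i=Z-\one_G(i)\,t_ix_i^\top/k$ is independent of $\zeta_i$ and also satisfies $\opn{Z_i}\lesssim m^{-1/2}$ and $\norm{Z_i-\Ws}\lesssim\eta$. Concentration conditionally on $Z_i$ gives $\norm{(Z_i-\Ws)x_i}\lesssim\eta$. The remaining term has norm at most $\norm{t_i}\norm{x_i}^2/k\lesssim d/k\le\eta^2$.

(d) Let $i\in B$ and $j\ne i$. Given $Z$ and $t_j$ satisfying the bounds above, $\ip{t_j}{\Ws x_i}$ and $\ip{t_j}{Zx_i}$ are centered $O(m^{-1/2})$-Lipschitz functions of $\zeta_i$. Take a union bound over $(i,j)$.
\end{proof}

The proofs of the positive results are deterministic on this event. We cite its parts as (Ra)--(Rd).

\section{The quasar-convexity threshold}\label{sec:threshold}
By \eqref{eq:g}, the radial derivative splits as $\ip g\Delta=I_0+I_G+I_B$, where $I_0=\ip{W\Sigma-Y}\Delta$ and $I_S=\theta\av_S[v\ip ne]$. By (Ra) and (Rb),
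\begin{equation}\label{eq:I0}
I_0\ge\delta^2-(1-\alpha)(1-\omega)-C(\nu+\varepsilon)(\delta+\delta^2).
\end{equation}

\subsection{The capped loss under corruption}
We begin with a region where both losses behave well and $O(d)$ correct pairs suffice.

\begin{lemma}[\textbf{Radial inequality on a half-space}]\label{lem:half}
Fix $\omega_0\in(0,1)$. Assume \eqref{eq:H} and $|\tau-1|\lesssim\eta$, with $\eta$ sufficiently small in terms of $\omega_0$. On the regular event, for either loss and every $W$ with $\omega\ge\omega_0$,
\[
\ip g\Delta\ge c\,\omega_0(\delta+\delta^2)-32\hat\sigma .
\]
\end{lemma}
\begin{proof}
\emph{Wrong pairs.} Let $S=\{i\in B:v_i>0\}$ and $s=|S|/N$, and suppose $s>0$. On $S$ we have $\norm{r_i}\le\tau$. Hence $\norm{e_i}\le4$ and $\norm{f_i}^2\le2\ip{f_i}{y_i}+C\eta$. Put $\rho=\eta\delta\sqrt{\alpha/s}$. Writing $f_i=u_i+e_i$ and using (Rb)--(Rd) and \eqref{eq:D} with weights $\one_S$, we get
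\[
s^{-1}\av_S[\ip fy]\lesssim\eta+\rho,\qquad s^{-1}\av_S[\ip fu]\ge\omega-C(\eta+\rho).
\]
By Cauchy--Schwarz, the square of the second average is at most $2s^{-1}\av_S[\norm f^2]\lesssim\eta+\rho$. For small $\eta$ this forces $\rho\gtrsim\omega_0^2$. Therefore $I_B\ge-4\theta s\ge-C\eta^2\omega_0^{-4}\delta^2$. This bound is trivial if $s=0$.

\emph{Correct pairs.} For $i\in G$, $\ip{n_i}{e_i}\ge\norm{r_i}-\norm{y_i-u_i}\ge\norm{e_i}-2\norm{y_i-u_i}$. So $I_G\ge8P-32\hat\sigma$, where $P=\alpha^{-1}\av_G[v\norm e]\ge0$. From $v_i\ge1-C\eta-(1+C\eta)\norm{e_i}$ and (Ra),
\begin{equation}\label{eq:P}
P\ge c_*\delta/2-2\delta^2,\qquad V\ge1-\delta-C\eta(1+\delta).
\end{equation}
By (Rb) with weights $v\one_G$, we also have $2P\ge-\alpha^{-1}\av_G[v\ip eu]\ge(1-\omega)V-C\eta\delta$. With $b=(1-\omega)_+\le\min\{\delta,1-\omega_0\}$, it follows that $2P\ge b(1-\delta)_+-C\eta(\delta+\delta^2)$. Together with \eqref{eq:I0},
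\[
I_0+4P\ge\big[\delta^2-b+2b(1-\delta)_+\big]-C\eta(\delta+\delta^2).
\]
For $\delta\le1$ the bracket equals $(\delta-b)^2+b(1-b)\ge(\delta-b)^2+\omega_0b^2\ge\omega_0\delta^2/2$. For $\delta\ge1$ it is at least $\delta^2-1+\omega_0\ge\omega_0\delta^2$. Bound the remaining $4P$ from below by $\omega_0P/8$ and use \eqref{eq:P}. This gives
\[
\ip g\Delta\ge\omega_0\delta^2/4+\omega_0c_*\delta/16-C(\eta+\eta^2\omega_0^{-4})(\delta+\delta^2)-32\hat\sigma.\qedhere
\]
\end{proof}

The difficult region is near $W=0$, where the radial derivative is only of order $\alpha$.

\begin{theorem}[\textbf{Strong quasar-convexity under replacement}]\label{thm:capped}
There are constants $a,c,C>0$ with the following property. Let $\sigma=0$, $\tau=(1-a\mu)\tau_0$, and
\[
\alpha^2\ge CL\left(\frac dN+\frac{\log N}m\right).
\]
With probability at least $1-N^{-2}$, for every admissible $\pi$, $\Ws$ is the unique minimizer of $h_{\rm cap}$, and $h_{\rm cap}$ is $(c\alpha,\mu)$-strongly quasar-convex with respect to $\Ws$ on $\R^{d_t\times d}$.
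\end{theorem}
\begin{proof}
Choose $a\le1/2$ so small that Lemma~\ref{lem:half} applies with $\omega_0=1/4$ and with $a$ in place of $\eta$. Choose $C$ so large that $\nu+\varepsilon\le\eta\alpha$, with $\eta$ small compared with $a$. On the regular event, (Rc) gives $\tau\le1$ and
\begin{equation}\label{eq:margin}
a\mu\le\norm{y_i}^2-\tau^2\le a\alpha\qquad(i\le N).
\end{equation}
We claim that for all $W$ and $g\in\theta\,\partial^Ch_{\rm cap}(W)$,
\begin{equation}\label{eq:radial}
\ip g\Delta\gtrsim\alpha(\delta+\delta^2).
\end{equation}
Lemma~\ref{lem:half} covers $\omega\ge1/4$. Let $\omega<1/4$ and $H_0=\alpha+w^2$. Since $\delta\le1+w$, we have $\alpha(\delta+\delta^2)\lesssim H_0$. From \eqref{eq:I0},
\[
I_0\ge w^2+\alpha-(1+\alpha)\omega-C\eta H_0\ge w^2+\tfrac34\alpha-\omega_+-C\eta H_0 .
\]

\emph{Correct pairs.} Here $r_i=e_i$ and $\norm{u_i}\norm{e_i}\ge\norm{u_i}^2-\ip{f_i}{u_i}$. Since $D(v\one_G)\lesssim\eta\alpha^{3/2}$, (Rb) yields
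\[
2\alpha^{-1}\av_G[v\norm e]\ge(1-C\eta-\omega)V-C\eta\sqrt\alpha\,w .
\]
Thus $I_G\ge V-C\eta H_0$. Next, $v_i\ge\tau^2-\norm{r_i}^2\ge2\ip{f_i}{y_i}-\norm{f_i}^2-a\alpha$. Average over $G$ and use $\norm{Z-\Ws}\lesssim\eta\sqrt\alpha$ to get
\begin{equation}\label{eq:omega}
2\omega_+\le V+w^2+a\alpha+C\eta H_0 .
\end{equation}

\emph{Wrong pairs.} Let $S=\{i\in B:v_i>0\}$. By \eqref{eq:fit} and \eqref{eq:margin}, $s=|S|/N\lesssim\eta^2\alpha/a\le\eta\alpha$. For $i\in S$,
\[
-\ip{n_i}{e_i}\le C\big(\ip{f_i}{u_i}_++\ip{f_i}{y_i}_++\eta\alpha\big).
\]
If $\norm{r_i}\ge1/2$, this follows by expanding $\ip{r_i}{e_i}$ and using (Rd). Otherwise it follows from $\ip{f_i}{y_i}\ge1/4$ and $\norm{e_i}\le4$. Apply (Rb) to the indicators of the subsets of $S$ on which each inner product is positive. This gives
\[
I_B\ge-C\theta\big(s\omega_++\eta\alpha\sqrt s\,w+\eta\alpha s\big)\ge-\omega_+/2-C\eta H_0 .
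\]

Adding the three bounds and using \eqref{eq:omega},
\[
\ip g\Delta\ge w^2+\tfrac34\alpha+V-\tfrac32\omega_+-C\eta H_0\ge\tfrac14w^2+\tfrac34(1-a)\alpha-C\eta H_0\ge H_0/8 .
\]
This proves \eqref{eq:radial}. The coercive function $h_{\rm cap}$ therefore has no critical point other than $\Ws$, which must be its unique minimizer.

Finally, $\theta(h_{\rm cap}(W)-h_{\rm cap}(\Ws))\lesssim\delta+\delta^2$. For the quadratic terms this follows from (Ra) and (Rc). The capped terms on $G$ contribute at most $\theta\av_G[\norm e]\lesssim\delta$. Those on $B$ are already maximal at $\Ws$, since $\norm{u_i-y_i}>\tau$. Now \eqref{eq:radial} and Fact~\ref{fact:char} give the result.
\end{proof}

Since $\mu$ is of order $\alpha$, both parameters have the same order as those obtained in \cite{KLA} for the same loss on clean data.

\subsection{No loss does better}
In this subsection a \emph{loss} is any nondecreasing locally Lipschitz function $\varphi:[0,\infty)\to\R$. We say that it \emph{succeeds} if \eqref{eq:obj} has unique minimizer $\Ws$ and is quasar-convex with respect to it, with any $\kappa>0$. Success implies
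\begin{equation}\label{eq:nec}
\ip{\nabla h(W)}{W-\Ws}>0\qquad\text{at every point of differentiability }W\ne\Ws .
\end{equation}

\begin{theorem}[\textbf{Obstructions for all losses}]\label{thm:lower}
Consider the Gaussian linear model with $L=1$ and $\varepsilon=\sqrt{(\log N)/m}$. There are absolute constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item If $\alpha\le\sqrt2-1-C\varepsilon$, then with probability at least $1-N^{-2}$ no convex loss succeeds for any admissible $\pi$.
\item If $k\ge d$ and $\alpha+\varepsilon\le cd/k$, then with probability at least $1-N^{-2}$ no loss succeeds for any admissible $\pi$.
\item Let the nonzero singular values of $\Ws$ be equal, $N\ge C$, and $C\alpha\le\varepsilon\le c$. There is a data-dependent admissible $\pi$ for which each fixed loss fails with probability at least $3/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use one consequence of Fact~\ref{fact:conc}(a),(c). Suppose $M$ is a function of $(x_j)_{j\ne i}$ with $\norm M\lesssim1$ and $\opn M\lesssim m^{-1/2}$. Then, with probability at least $1-N^{-6}$,
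\begin{equation}\label{eq:M}
\norm{Mx_i}=\norm M+O(\varepsilon),\qquad\ip{Mx_i}{u_i}=\ip M\Ws+O(\varepsilon),\qquad\ip{Mx_i}{u_j}=O(\varepsilon)\quad(j\ne i).
\end{equation}
In all three parts we assume \eqref{eq:M} for $M=\Ws$ and all $i\le3N$.

(a) Let $\ell=\varphi'_+(1)\ge0$ and $W=(1-\lambda)\Ws$ with $\lambda>0$ small. A correct residual grows from $0$ to $\lambda(1+O(\varepsilon))<1$. A wrong residual starts at $\sqrt2+O(\varepsilon)>1$ and decreases at rate $2^{-1/2}+O(\varepsilon)$. By convexity,
\[
h(W)-h(\Ws)\le\ell\lambda\big(\alpha-(1-\alpha)/\sqrt2+O(\varepsilon)\big)\le0 .
\]

(b) We build a path of matrices that overlap positively with $\Ws$, although the correct pairs do not reveal this overlap. Along the path, correct and wrong residuals pass through the same values. The loss then cannot favour the correct pairs, and the wrong pairs dominate the radial derivative.

\emph{Step 1: hiding the overlap.} Let $\chi=d/k\le1$ and $M_0=\chi\Ws-\Ws(\Sigma_G-I)$. For $1\le i\le N$ put
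\[
M_i=\Ws\big(\Sigma_G-\one_G(i)\,x_ix_i^\top/k-I\big),
\]
which does not involve $x_i$. By Fact~\ref{fact:conc}, $\opn{\Sigma_G-I}\lesssim\sqrt\chi$ and $\norm{x_i}^2/k=\chi+O(\varepsilon)$. Hence $\norm{M_i}\lesssim\sqrt\chi$, $\opn{M_i}\lesssim m^{-1/2}$, and
\[
\ip{M_i}\Ws=\frac1k\sum_{j\in G\setminus\{i\}}\norm{u_j}^2-1=O(\varepsilon),\qquad M_0x_i=-M_ix_i+\big(\chi\one_B(i)+O(\varepsilon)\big)u_i .
\]
Applying \eqref{eq:M} to each $M_i$ gives, for every admissible $\pi$,
\begin{equation}\label{eq:hide}
\norm{M_0x_i}\lesssim\sqrt\chi,\quad\ip{M_0x_i}{y_i}=O(\varepsilon)\quad(i\le N),\qquad\ip{M_0x_i}{u_i}=\chi+O(\varepsilon)\quad(i\in B).
\end{equation}

\emph{Step 2: the path.} Changing the signs of singular values of $\Ws$ greedily produces a matrix $Q$ with $\norm Q=1$, $\opn Q=m^{-1/2}$ and $|\ip Q\Ws|\le1/m$. Apply \eqref{eq:M} to $Q$ as well. For a small constant $a\in(0,1)$, set $q=a\chi/8$ and
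\[
W(s)=aM_0+\sqrt{qs}\,Q+\tfrac q4\big(s-\tfrac32\big)\Ws,\qquad s\in[1,2].
\]
Then $\norm{W(s)}<1$, so $W(s)\ne\Ws$. With primes denoting $d/ds$, \eqref{eq:hide} gives
\begin{gather*}
f_i=\sqrt{qs}\,Qx_i+O(\sqrt{aq}),\qquad f_i'=\tfrac12\sqrt{q/s}\,Qx_i+O(\sqrt{aq}),\\
\ip{f_i}{y_i}=\tfrac q4(s-\tfrac32)\one_G(i)+O(\varepsilon),\qquad\ip{f_i'}{y_i}=\tfrac q4\one_G(i)+O(\varepsilon).
\end{gather*}
Write $\approx$ for equality up to $O(\sqrt a\,q+\varepsilon)$. Choosing first $a$ and then $c$ small makes these errors at most $q/20$ and ensures $\alpha\le q/5$. We obtain
\begin{align*}
i\in G:&\quad\norm{r_i}^2\approx1+q(\tfrac s2+\tfrac34),&&(\norm{r_i}^2)'\approx q/2,&&\ip{r_i}{e_i}=\norm{r_i}^2\le2;\\
i\in B:&\quad\norm{r_i}^2\approx1+qs,&&(\norm{r_i}^2)'\approx q,&&\ip{r_i}{e_i}\approx qs-8q-\tfrac q4(s-\tfrac32).
\end{align*}
In particular, $\ip{r_i}{e_i}\le-5q$ on $B$. Let $J=[1+1.1q,\,1+1.9q]$. Each correct squared residual stays in $J$ and increases at speed at least $q/3$. Each wrong one increases across all of $J$ at speed at most $2q$.

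\emph{Step 3: averaging.} Take any loss, and let $\psi(u)=\varphi(\sqrt u)$ and $\Omega=\int_J\psi'\ge0$. A change of variables shows that $\int_1^2\psi'(\norm{r_i}^2)\,ds$ is at most $3\Omega/q$ on $G$ and at least $\Omega/(2q)$ on $B$. The speeds are positive, so $h$ is differentiable at $W(s)$ for almost every $s$. Therefore
\[
\int_1^2\ip{\nabla h(W(s))}{W(s)-\Ws}\,ds=2\int_1^2\av\big[\psi'(\norm r^2)\ip re\big]ds\le2\Omega\Big(\frac{6\alpha}q-\frac52(1-\alpha)\Big)\le0 .
\]
This contradicts \eqref{eq:nec}.

(c) Write $t_j=R_j\vartheta_j$. The directions $\vartheta_j$ are uniform on the unit sphere of an $m$-dimensional space and are independent of the radii $R_j$. Process $i\in B$ in order, and let $\pi(i)$ be the unused index $j>N$ that minimizes $\ip{\vartheta_i}{\vartheta_j}$. At least $N$ indices are always available. By \eqref{eq:M}, the directions $(\vartheta_j)_{j>N}$ are $1$-separated except with probability $O(N^{-5})$. Call $i\in B$ exceptional if $\ip{\vartheta_i}{\vartheta_{\pi(i)}}>-c_1\varepsilon$. Since $\vartheta_i$ is independent of the available directions, Fact~\ref{fact:conc}(a),(d) shows that this has probability $O(N^{-c_2})$, for suitable $c_1,c_2>0$.

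Fix a loss. Almost surely $h$ is differentiable at $0$, with
\[
\ip{\nabla h(0)}{-\Ws}=\av[\lambda\ip yt],\qquad\lambda_i=\varphi'(\norm{y_i})/\norm{y_i}\ge0 .
\]
If all $\lambda_i$ vanish, \eqref{eq:nec} fails. The map $\pi$ is injective and depends only on the directions, so the $\lambda_i$ are i.i.d.\ and independent of the directions. By exchangeability and Markov's inequality, with probability at least $4/5$ the set $G$ carries at most a fraction $10\alpha$ of $\sum_i\lambda_i$, and the exceptional set carries a fraction $O(N^{-c_2})$. By \eqref{eq:M}, $\ip{y_i}{t_i}$ is at most $2$ on $G$, is $O(\varepsilon)$ on the exceptional set, and is at most $-c_1\varepsilon/2$ elsewhere. For $\alpha\le\varepsilon/C$ and $N\ge C$ the weighted sum is nonpositive, contradicting \eqref{eq:nec}.
\end{proof}

\begin{corollary}[\textbf{The threshold}]\label{cor:threshold}
Consider the Gaussian linear model with equal nonzero singular values, $L=1$, $k\ge d$ and $m\ge C\log N$. Put $\alpha_\star^2=d/N+(\log N)/m$. If $\alpha\ge C\alpha_\star$, the capped loss succeeds for all admissible $\pi$ with probability at least $1-N^{-2}$. If $\alpha\le c\alpha_\star$, each loss fails for some admissible $\pi$ with probability at least $3/4$.
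\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:capped}. For the second, $C\log N\le m\le N$ forces $N$ to be large. If $\varepsilon/\alpha$ is large enough, apply Theorem~\ref{thm:lower}(c). Otherwise $\varepsilon=O(\alpha)$, so $d/k=d/(\alpha N)\ge(c^{-2}-O(1))\alpha$. For small $c$, Theorem~\ref{thm:lower}(b) then applies.
\end{proof}

\section{A benign landscape below the threshold}\label{sec:benign}
The obstruction in Theorem~\ref{thm:lower}(b) uses the difference between $\Ws$ and its empirical version $Z$. Near the origin, the correct pairs pull toward $Z$. We therefore test subgradients against a small multiple of $Z$. This matrix appears only in the analysis.

Throughout this section the loss is tapered and $\tau=\tau_0$. Under \eqref{eq:H}, on the regular event, $\norm{y_i}=\tau+O(\eta\alpha)$ and $\tau=1+O(\eta)$.

\subsection{The intermediate target}
\begin{lemma}[\textbf{Aiming inequality at small overlap}]\label{lem:way}
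There is a constant $\omega_0\in(0,1/2)$ such that the following holds under \eqref{eq:H} on the regular event. If $\omega\le\omega_0$ and $H=\alpha+V+w^2$, then
\[
\ip g{130W-Z}\ge H/2,\qquad\ip WZ\le2H,\qquad\norm g^2\lesssim H/\alpha .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the weights.} If $v_i>0$, then
\begin{equation}\label{eq:v}
\tau^2v_i\le\tau^2-\norm{r_i}^2\le\norm{y_i}^2-\norm{r_i}^2+C\eta\alpha\le2\ip{f_i}{y_i}+C\eta\alpha .
\end{equation}
With \eqref{eq:fit}, this gives, for every $W$,
\begin{equation}\label{eq:vB}
\theta\av_B[v]\lesssim\eta .
\end{equation}
Multiply \eqref{eq:v} by $v_i$ and average. By (Rb) and \eqref{eq:D},
\[
|v|^2\lesssim\omega_0\alpha V+\eta\sqrt\alpha\,w(\alpha+|v|)+\eta\alpha|v|\lesssim\omega_0\alpha V+\eta\alpha(\alpha+w^2)+\eta|v|^2 .
\]
Absorbing the last term and writing $\mathcal E=(\omega_0+\eta)H$, we get
\begin{equation}\label{eq:err}
\theta|v|^2\lesssim\mathcal E,\qquad\text{and hence}\qquad\theta wD(v)+\theta\eta\alpha|v|\lesssim\mathcal E .
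\end{equation}
By (Ra) and (Rb), $\norm g\lesssim w+\sqrt\alpha+\theta|v|$, which proves the third claim. For all $i$ we have $\tau^2-\norm{r_i}^2\le2\tau^2v_i$, and so $2\ip{f_i}{y_i}\le\norm{f_i}^2+2\tau^2v_i+C\eta\alpha$. Averaging over $G$ proves the second claim:
\begin{equation}\label{eq:WZ}
\ip WZ\le2V+w^2+C\eta\alpha\le2H .
\end{equation}

\emph{Step 2: testing against $W$.} If $v_i>0$, then $\ip{n_i}{f_i}\ge\norm{r_i}-\norm{y_i}\ge-\tau v_i-C\eta\alpha$. Also $\ip YW\le\alpha\omega_0+C\eta\sqrt\alpha\,w$. By \eqref{eq:g} and \eqref{eq:err},
\begin{equation}\label{eq:gW}
\ip gW\ge w^2-C\mathcal E .
\end{equation}

\emph{Step 3: testing against $Z$.} By (Rc) and (Rd), $\ip YZ=\av[\ip yz]\ge\alpha-C\eta\alpha$. With (Ra) and \eqref{eq:WZ},
\[
\ip{W\Sigma-Y}Z\le2V+w^2-\alpha+C\mathcal E .
\]
For $i\in G$ we have $\norm{z_i-y_i}\lesssim\eta$, and therefore
\[
\ip{n_i}{z_i}\le\ip{n_i}{f_i}-\norm{r_i}+C\eta\le2\norm{f_i}-\tfrac34\le4\norm{f_i}^2-\tfrac12 .
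\]
Thus $\theta\av_G[v\ip nz]\le8Kw^2-KV/2\le128w^2-4V$.

The indices $i\in B$ with $v_i\ge1/2$ contribute at most $4\theta|v|^2\lesssim\mathcal E$. For the other $i\in B$ put $v_i'=v_i/(1-v_i)$, and put $v_i'=0$ elsewhere. Then $0\le v_i'\le\min\{1,2v_i\}$, and $v_in_i=v_i'r_i/\tau$ on these indices. By (Rb), (Rd) and \eqref{eq:vB}--\eqref{eq:WZ},
\[
\theta\av[v'\ip rz]\le\theta\av[v']\ip WZ+C\theta wD(v)+C\theta\eta\alpha|v|\le C\mathcal E .
\]
Altogether, $\ip gZ\le129w^2-\alpha-2V+C\mathcal E$. Combining this with \eqref{eq:gW} gives $\ip g{130W-Z}\ge H-C(\omega_0+\eta)H$. The constant $C$ does not depend on $\omega_0$ or $\eta$, so both can be chosen small enough.
\end{proof}

\begin{theorem}[\textbf{No spurious critical points with $O(d)$ correct pairs}]\label{thm:benign}
There are constants $c,C>0$ with the following property. Let $\tau=\tau_0$ and
\[
\alpha N\ge CLd,\qquad\alpha^2m\ge CL\log N,\qquad\sigma\le c .
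\]
With probability at least $1-N^{-2}$, for every admissible $\pi$,
\begin{equation}\label{eq:slope}
\operatorname{dist}\big(0,\partial^Ch_{\rm tap}(W)\big)\ge c\alpha^2\qquad\text{whenever }\norm{W-\Ws}>C\hat\sigma .
\end{equation}
In particular, if $\sigma=0$, then $\Ws$ is the global minimizer and the only Clarke critical point of $h_{\rm tap}$.
\end{theorem}
\begin{proof}
Fix $\omega_0$ from Lemma~\ref{lem:way}. Choose the constants so that \eqref{eq:H} holds with $\eta$ small enough for that lemma and for Lemma~\ref{lem:half} with threshold $\omega_0/2$. If $\omega\le\omega_0$, Lemma~\ref{lem:way} gives $\norm g\gtrsim(\alpha+w^2)/(1+w)\gtrsim\alpha$. If $\omega\ge\omega_0$ and $\delta>C\hat\sigma$, Lemma~\ref{lem:half} gives $\norm g\gtrsim1$. Dividing by $\theta$ proves \eqref{eq:slope}. The last claim follows from coercivity.
\end{proof}

\begin{remark}[\textbf{Optimality and separation}]\label{rem:info}
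No estimator can work with $k<d$. In the Gaussian linear model, let $\pi(i)=N+i$ on $B$, and let $\Ws=W_0O$ with $O$ a uniformly random orthogonal matrix. Let $R$ be the reflection in a hyperplane containing $\{x_i:i\in G\}$. The teachers $\Ws$ and $\Ws R$ agree on the correct pairs and have the same output law, so the posterior is invariant under $\Ws\mapsto\Ws R$. They differ almost surely. Exact recovery thus has probability at most $1/2$, even when $G$ is known.

In the same model, let $Cd\le k\le c\sqrt{Nd}$, $m\ge C\alpha^{-2}\log N$ and $L=1$. Then Theorems~\ref{thm:lower}(b) and \ref{thm:benign} apply to the same data: no loss is quasar-convex with unique minimizer $\Ws$, yet $\Ws$ is the only critical point of $h_{\rm tap}$.
\end{remark}

\subsection{Algorithmic consequences}\label{sec:alg}
Consider the subgradient method
\begin{equation}\label{eq:sg}
W^0=0,\qquad W^{j+1}=W^j-b_j\xi^j,\qquad\xi^j\in\partial^Ch_{\rm tap}(W^j),\qquad b_j=b\,(1-b\mu)^{(j-J)_+}.
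\end{equation}
Each iteration takes $O(Ndd_t)$ operations. Geometrically decaying steps are classical for sharp problems \cite{DDMP,Gof}. The new ingredient is the first phase, which needs no special initialization.

\begin{theorem}[\textbf{Total complexity}]\label{thm:sg}
For suitable constants, the following holds on the event of Theorem~\ref{thm:benign}. With a small constant $b>0$ and $J=\lceil C\mu^{-1}\log(1/\mu)\rceil$, the iterates \eqref{eq:sg} satisfy
\[
\norm{W^j-\Ws}\lesssim\hat\sigma+(1-b\mu)^{j-J}\qquad(j\ge J).
\]
\end{theorem}
\begin{proof}
The step is $-2\mu b_jg^j$ with $g^j=\theta\xi^j$. Subscripts $j$ refer to $W^j$. Put
\[
\Gamma_j=\norm{Z/130}^2-\norm{W^j-Z/130}^2=\ip{W^j}Z/65-w_j^2 ,
\]
so that $\Gamma_0=0$ and $\Gamma_j\le1$. While $j\le J$ and $\ip{W^j}\Ws\le\omega_0$, Lemma~\ref{lem:way} gives, for small $b$,
\[
\Gamma_{j+1}-\Gamma_j\ge\mu bH_j/65-C\mu b^2H_j\gtrsim\mu bH_j\gtrsim\mu b(\alpha+\Gamma_j).
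\]
Thus $\alpha+\Gamma_j$ grows geometrically, and the overlap $\omega$ first exceeds $\omega_0$ after $O((b\mu)^{-1}\log(1/\mu))$ steps. At that time $\Gamma_j\ge0$, so $w\le1$ and $w^2\le\ip WZ/65\le(\omega+C\eta)/65\le\omega$. Hence the iterate lies in $\mathcal B=\{W:\delta^2\le1-\omega_0\}$.

On $\mathcal B$ we have $\omega\ge\omega_0/2$, and $\norm g^2\lesssim1+\theta^2\av[v]\lesssim1/\alpha$ by \eqref{eq:vB}. Lemma~\ref{lem:half} gives constants $c_1\le1\le C_1$ such that
\[
\delta_{j+1}^2\le\delta_j^2-c_1\mu b_j(2\delta_j-\rho_j),\qquad\rho_j=C_1(\hat\sigma+b_j).
\]
Treating the cases $\delta_j\ge\rho_j$ and $\delta_j<\rho_j$ separately, we get
\begin{equation}\label{eq:rec}
\delta_{j+1}\le\max\{\delta_j-c_1\mu b_j/2,\ 2\rho_j\}.
\end{equation}
Since $\hat\sigma\lesssim\eta$, we have $2\rho_j\le1/2$ for small $b$ and $\eta$, so the iterates stay in $\mathcal B$. After $O(1/(b\mu))$ further constant steps, $\delta_j\le2C_1(\hat\sigma+b)$. Take $J$ large enough to cover both periods. If $b\le c_1/(8C_1)$, induction with \eqref{eq:rec} gives $\delta_j\le C_1(2\hat\sigma+4b_j)$ for all $j\ge J$.
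\end{proof}

The slope bound \eqref{eq:slope} also controls HiPPA with the model-value gap criterion of \cite{KLA}. The deduction is a standard use of sharpness; compare \cite{Fer}.

\begin{corollary}[\textbf{HiPPA on corrupted data}]
Let $\sigma=0$, work on the event of Theorem~\ref{thm:benign}, and let $\varsigma=c\alpha^2$ be the bound in \eqref{eq:slope}. Fix $p>1$, parameters $\beta_j\ge\beta>0$, tolerances $\mathrm{tol}_j\to0$ and any $W^0$. Let $W^{j+1}$ minimize $h_{\rm tap}(W)+\norm{W-W^j}^p/(p\beta_j)$ to within $\mathrm{tol}_j$ in value. Put $\mathrm{gap}_j=h_{\rm tap}(W^j)-h_{\rm tap}(\Ws)$. Then $\norm{W^j-\Ws}\le\mathrm{gap}_j/\varsigma\to0$, and for all large $j$,
\[
\mathrm{gap}_{j+1}\le\frac{(\mathrm{gap}_j/\varsigma)^p}{p\beta}+\mathrm{tol}_j .
\]
For $p=2$ and $\beta_j<\tau/2$, the subproblems are strongly convex.
\end{corollary}
\begin{proof}
Let $0\le\rho\le\mathrm{gap}_j/\varsigma$ and $\ell=h_{\rm tap}(W^j)-\varsigma\rho$. For $0<\varsigma'<\varsigma$, minimize $(h_{\rm tap}(W)-\ell)_++\varsigma'\norm{W-W^j}$. By \eqref{eq:slope}, a minimizer has $h_{\rm tap}(W)\le\ell$, and it lies within $\varsigma\rho/\varsigma'$ of $W^j$. Letting $\varsigma'\uparrow\varsigma$, we find a point of value at most $\ell$ within distance $\rho$. This proves the distance bound and
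\[
\mathrm{gap}_{j+1}\le\mathrm{gap}_j-\varsigma\rho+\rho^p/(p\beta)+\mathrm{tol}_j .
\]
Take $\rho=\min\{\mathrm{gap}_j/\varsigma,(\beta\varsigma)^{1/(p-1)}\}$. The right-hand side is at most $\mathrm{gap}_j-(1-1/p)\varsigma\rho+\mathrm{tol}_j$. Hence $\mathrm{gap}_j\to0$, and eventually $\rho=\mathrm{gap}_j/\varsigma$. Finally, $\varphi_{\rm tap}(s)+s^2/(2\tau)$ is convex and nondecreasing, and $\opn\Sigma\le2$. This gives the last claim.
\end{proof}

\section{Discussion}\label{sec:discussion}
The quasar-convex explanation of robust feature alignment remains valid when almost all pairs are wrong, and the capped loss of \cite{KLA} attains the best possible threshold up to constants. That threshold is nevertheless a limitation of quasar-convexity itself. Requiring every negative subgradient to point toward the solution multiplies the necessary sample size by $1/\alpha$. Allowing one intermediate target removes this factor.

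The results have three limits. The set of correct pairs is independent of the features, although the wrong partners are adversarial. The lower bounds concern losses of the residual norm. The constants are not optimized, so we do not claim to cover the particular parameter values in the experiments of \cite{KLA}. It remains open to find the sharp constant in Corollary~\ref{cor:threshold}, and to find the smallest teacher dimension for which $O(d)$ correct pairs give a benign landscape.

\end{document}
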